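# Which Noise Can Help a Neural Network? A Blackwell Theorem for Constrained Learning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Processing the data cannot lower the Bayes risk, but it can lower the best risk attainable within a model class. Iacovissi, Derr and Williamson showed that mixtures of maps preserving the class never do so, and left open a converse in the style of Blackwell, Sherman and Stein. We study this question for diffusions and Gaussian perturbations of $\mathbb R^d$, $d\ge2$. For every tame class of classifiers invariant under similarities, we prove that noise which never lowers the optimal zero-one risk has affine drift and quadratic covariance. For fully connected ReLU networks of any depth, with at least three neurons in each hidden layer after the first, we obtain an exact characterization: the drift must be affine, and every compression of the covariance to $k$ dimensions must be a sum of squares, where $k$ is the width of the first layer. Consequently, the noises that never help are exactly the random affine maps if and only if $d=2$ or $k\ge d$. For smaller widths they form a strict hierarchy.

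**Keywords:** constrained risk minimization, data processing inequality, Blackwell order, polynomial diffusion, sum of squares.

## 1 Introduction

Blackwell's theorem [1] has two halves. The first, the data processing inequality, says that randomizing an observation cannot lower the Bayes risk. The second says that randomization is the only reason for such a uniform loss of performance. Together they turn a statement about all decision problems into a statement about structure.

### 1.1 Data Processing with a Constrained Model Class

The first half fails for a learner restricted to a model class $\mathcal H$. This observation motivates the theory of usable information [18], and its analogue for a fixed detector is known as stochastic resonance [4]. Iacovissi, Derr and Williamson [9] therefore fix $\mathcal H$ and a loss $\ell$, and ask which corruptions $\kappa$ satisfy the *generalized data processing inequality* (GDPI)

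$$\operatorname{BR}_{\ell\circ\mathcal H}(\phi)\le \operatorname{BR}_{\ell\circ\mathcal H}(\check\kappa\phi)\qquad\text{for all data distributions }\phi. \tag{1.1}$$

We call such corruptions *harmless*: they never make a problem easier for the class.

In [9], inequality (1.1) is shown to be equivalent to a containment of superprediction sets. The containment is then verified for mixtures of maps that leave $\mathcal H$ invariant, which for logistic regression means mixtures of affine maps. Structural converses are left open. Van Rooyen [16] subsequently proved a constrained Blackwell theorem on finite spaces. His constraints concern the induced strategy rather than the predictor, and under them every randomization is harmless. To our knowledge, no structural necessary condition was known for noise to be harmless to a neural network under the zero-one loss.

### 1.2 Contributions

We consider corruptions with a drift $b(x)$ and a covariance $a(x)$. They include state-dependent Gaussian noise, diffusions, residual blocks and flows.

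(A) For every tame, similarity-invariant class, harmlessness forces $b$ to be affine and $a$ to be quadratic (Theorem 4.1). This covers fully connected networks of any size with the usual activations.

(B) Our main result characterizes the harmless corruptions of deep ReLU networks by a sum-of-squares condition. The architecture enters only through the width of the first layer (Theorem 4.2).

(C) We determine exactly when harmlessness is equivalent to being a mixture of affine maps (Corollary 4.3). Below this threshold, every additional first-layer neuron from the third onward makes new corruptions useful (Proposition 3.3).

Several ingredients have precedents. Larsson and Pulido [12] relate polynomial diffusions to sums of squares of bilinear forms. Our compression condition is a real analogue of one studied for positive maps in [11]. The gap between harmless kernels and mixtures of symmetries resembles the gap between stochastic and realizable monotonicity [7]. Techniques borrowed for individual proofs are credited where they are used.

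> **Running Example (Introduction).** We follow four corruptions of $\mathbb R^3$. The first is the forward process of a diffusion model, with $b=-x$ and $a=2I$. The others have $b=0$. They are Gaussian dropout, $a=\operatorname{diag}(x_i^2)$, shot noise, $a=\operatorname{diag}(|x_i|)$, and *Choi noise*,
> $$a(x)=\begin{pmatrix}x_1^2+2x_2^2&-x_1x_2&-x_1x_3\\-x_1x_2&x_2^2+2x_3^2&-x_2x_3\\-x_1x_3&-x_2x_3&x_3^2+2x_1^2\end{pmatrix}.$$

## 2 Learning Problems with Small Corruptions

Throughout, $d\ge2$, $\bar x=(x,1)$ and $s_+=\max(s,0)$.

### 2.1 Decision-theoretic Setup

A corruption is a Markov kernel $\kappa$ on $\mathbb R^d$. It acts on functions by $\hat\kappa f(x)=\int f(x')\,\kappa(x,dx')$. The distribution $\check\kappa\phi$ is obtained from $\phi$ by corrupting the attribute and keeping the label. The constrained Bayes risk is $\operatorname{BR}_{\ell\circ\mathcal H}(\phi)=\inf_{h\in\mathcal H}\mathbb E_\phi\,\ell(h(X),Y)$. Distributions are countably additive, but see Remark 4.5.

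We identify a binary classifier $h$ with the Borel set on which it predicts $1$, and write $\partial h$ for the boundary of that set.

**Definition 2.1 (Gain).** For the zero-one loss, the *gain* of $\kappa$ is
$$\Gamma(\kappa)=\sup_\phi\big[\operatorname{BR}_{\ell_{01}\circ\mathcal H}(\phi)-\operatorname{BR}_{\ell_{01}\circ\mathcal H}(\check\kappa\phi)\big]\ge0.$$

Thus $\kappa$ is harmless exactly when $\Gamma(\kappa)=0$. Let $g$ be a finite signed measure with total variation $\|g\|$. Giving label $1$ to its positive part and label $0$ to its negative part shows that
$$\langle\hat\kappa h,g\rangle\le\sup_{h'\in\mathcal H}\langle h',g\rangle+\Gamma(\kappa)\|g\|\qquad(h\in\mathcal H). \tag{2.1}$$

### 2.2 Small Corruptions

Let $b$ be a continuous vector field and $a$ a continuous field of positive semidefinite matrices, with $|b(x)|^2+\|a(x)\|\le C(1+|x|^2)$.

**Definition 2.2 (Small Corruption).** Given kernels $(\kappa_t)_{t>0}$, let $x+\Delta_t(x)$ have law $\kappa_t(x,\cdot)$. The family is a *small corruption with characteristics $(b,a)$* if, locally uniformly in $x$ as $t\downarrow0$,
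$$\mathbb E\Delta_t=tb+o(t),\qquad \mathbb E\Delta_t\Delta_t^\top=ta+o(t),\qquad \mathbb E|\Delta_t|^3=o(t).$$

There are two principal examples. The *Gaussian step* is $\gamma_t(x,\cdot)=N(x+tb(x),\,ta(x))$. The *diffusion* is the transition semigroup of $dX=b(X)\,dt+\sigma(X)\,dB$, where $\sigma\sigma^\top=a$ and $b,\sigma$ are Lipschitz. If the entries of $a$ are polynomials of degree at most two, then $a^{1/2}$ is Lipschitz [14, Theorem 5.2.3]. So both examples exist for all affine $b$ and all such $a$.

### 2.3 Model Classes

**Definition 2.3.** A class $\mathcal H$ of binary classifiers is

1. *tame* if it is a definable family of sets in an o-minimal expansion of the real field;
2. *similarity-invariant* if it is closed under composition with the maps $x\mapsto y+cRx$, for $c>0$ and $R\in SO(d)$;
3. *nontrivial* if some $h\in\mathcal H$ and its complement both have interior points.

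Every fixed, fully connected architecture with ReLU, sigmoid, tanh or softplus activations has these properties, because the real exponential field is o-minimal [17]. We use the following standard facts about definable sets [15]:

- They admit $C^3$ cell decompositions.
- The number of connected components is bounded in definable families.
- Definable maps do not increase dimension, and injective ones preserve it.
- For nonempty $T$, $\dim(\overline T\setminus T)<\dim T$.

We write $\mathcal N(k_1,\dots,k_L)$ for the class of sets $\{f>0\}$, where $f$ is a fully connected ReLU network with biases, hidden widths $k_1,\dots,k_L$ and one affine output. The class $\mathcal N(1)$ consists of the linear classifiers.

### 2.4 Sums of Squares

A matrix field is *quadratic* if its entries are polynomials of degree at most two.

**Definition 2.4.** A matrix field $A$ is a *sum of squares* (SOS) if $A(x)=\sum_l\sigma_l(x)\sigma_l(x)^\top$ for finitely many affine vector fields $\sigma_l$. A quadratic $d\times d$ field $a$ is *$k$-SOS* if $WaW^\top$ is SOS for every $W\in\mathbb R^{k\times d}$.

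Equivalently, $A$ is SOS if $A(x)=\operatorname{Cov}(\Xi\bar x)$ for a centered Gaussian matrix $\Xi$. The SOS fields form a closed convex cone, since they are the image of the positive semidefinite cone under a linear map that kills none of its nonzero elements.

For $k\ge d$, the properties $k$-SOS and SOS coincide. Calderón [2] proved that every nonnegative biquadratic form on $\mathbb R^2\times\mathbb R^n$ is a sum of squares of bilinear forms. By homogenization, every positive semidefinite quadratic field is therefore $k$-SOS when $\min(k,d)\le2$.

## 3 Harmless Corruptions That Are Not Mixtures of Affine Maps

A model class has *first layer of width $k$* if it is of the form
$$\{x\mapsto\psi(\Theta\bar x):\psi\in\Psi,\ \Theta\in\mathbb R^{k\times(d+1)}\},$$
where $\Psi$ is any family of Borel maps. The next proof moves the noise from the input to the weights, reversing the local reparameterization trick of [10].

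**Proposition 3.1 (Sufficient Condition).** *Let $b$ be affine and let $a$ be $k$-SOS. Then the Gaussian step and the diffusion are harmless for every $t$, every bounded measurable loss, and every class with first layer of width $k$.*

*Proof.* It suffices to find, for each $\Theta$, a random matrix $\Theta'$ such that
$$\Theta'\bar x\ \text{ has the law of }\ \Theta\bar X,\quad X\sim\kappa_t(x,\cdot),\qquad\text{for every }x. \tag{3.1}$$
Indeed, the corrupted risk of $(\psi,\Theta)$ is then the expected clean risk of $(\psi,\Theta')$.

Write $b(x)=B\bar x$, and let $W$ consist of the first $d$ columns of $\Theta$. Choose a centered Gaussian matrix $\Xi$ with $\operatorname{Cov}(\Xi\bar x)=Wa(x)W^\top$. Then $\Theta'=\Theta+tWB+\sqrt t\,\Xi$ satisfies (3.1) for the Gaussian step.

Taking the covariance of $\Xi$ to have minimal Frobenius norm makes it a semialgebraic, hence Borel, function of $W$. We can therefore iterate, obtaining matrices $\Theta^{(n)}$ that satisfy (3.1) for $\gamma_{t/n}^{\,n}$. These kernels form the Euler scheme of the diffusion, and converge weakly to it at each $x$. Evaluating at $d+1$ affinely independent points shows that $(\Theta^{(n)})$ is tight. Any weak limit point satisfies (3.1) for the diffusion. ∎

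Call $\kappa$ an *affine mixture* if there is a random affine map $G$ such that $G(x)\sim\kappa(x,\cdot)$ for every $x$.

**Proposition 3.2.** *A Gaussian step or diffusion is an affine mixture for all $t$ if and only if $b$ is affine and $a$ is SOS.*

*Proof.* For sufficiency, apply (3.1) with $k=d$ and $\Theta\bar x=x$. Conversely, an affine mixture with finite second moments has affine mean and SOS covariance. Divide the mean displacement and the covariance by $t$, let $t\downarrow0$, and use closedness. ∎

**Proposition 3.3 (Strict Hierarchy, proof in Appendix B).** *For every $2\le k<d$, there is a field on $\mathbb R^d$ that is $k$-SOS but not $(k+1)$-SOS.*

> **Running Example (A Counterexample).** The covariance of Choi noise is positive semidefinite but not SOS [6]. Hence this noise never improves a linear model, for any distribution or bounded loss, although it is not a mixture of affine maps. Each linear score can imitate the noise by randomizing its own weights, but no single random affine map serves all scores at once.

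## 4 Characterization of Harmless Corruptions

**Theorem 4.1 (Rigidity).** *Let $\mathcal H$ be tame, similarity-invariant and nontrivial, and let $(\kappa_t)$ be a small corruption with characteristics $(b,a)$. If*
$$\liminf_{t\downarrow0}\Gamma(\kappa_t)/t=0, \tag{4.1}$$
*then $b$ is affine and $a$ is quadratic.*

**Theorem 4.2 (GDPI for ReLU Networks).** *Let $\mathcal H=\mathcal N(k,k_2,\dots,k_L)$, with $L\ge1$ and $k_2,\dots,k_L\ge3$. For a Gaussian step or diffusion $(\kappa_t)$, the following are equivalent.*

1. *Every $\kappa_t$ is harmless for every bounded measurable loss of the network's output.*
2. *Every $\kappa_t$ is harmless for the zero-one loss.*
3. *Condition (4.1) holds.*
4. *The drift $b$ is affine and the covariance $a$ is $k$-SOS.*

*The implication $3\Rightarrow4$ holds for every small corruption.*

The implications $1\Rightarrow2\Rightarrow3$ are immediate, and $4\Rightarrow1$ is Proposition 3.1. We prove Theorem 4.1 and the implication $3\Rightarrow4$ in Section 5.

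**Corollary 4.3 (Constrained Blackwell Theorem).** *For the classes of Theorem 4.2, the harmless diffusions are exactly the affine mixtures if and only if $d=2$ or $k\ge d$. The same holds for Gaussian steps.*

*Proof.* By Theorem 4.2 and Proposition 3.2, we must decide when $k$-SOS implies SOS. It does for $d=2$ and for $k\ge d$, by Section 2.4. Otherwise Proposition 3.3 gives a field that is $(d-1)$-SOS, hence $k$-SOS, but not SOS. ∎

In two cases the architecture plays no role.

**Corollary 4.4.** *Let $\mathcal H$ be tame, nontrivial and closed under composition with affine maps. Suppose that $d=2$ or that $a$ is diagonal. Then a Gaussian step or diffusion is harmless for the zero-one loss for all $t$ if and only if it is an affine mixture for all $t$.*

*Proof.* Affine mixtures are harmless, by the averaging argument in Proposition 3.1. Conversely, Theorem 4.1 makes $b$ affine and $a$ quadratic. Then $a$ is SOS, either by Calderón's theorem or because nonnegative quadratic polynomials are sums of squares. Apply Proposition 3.2. ∎

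**Remark 4.5.** The GDPI in [9] also ranges over finitely additive distributions. For the zero-one loss, this does not change Theorem 4.2. By (3.1), $\hat\kappa_th$ is a mixture of classifiers in the class. The sets of parameters predicting $1$ at a given point form a VC class, so this mixture is a uniform limit of finite mixtures. This gives the superprediction set containment of [9].

> **Running Example (The Four Corruptions).** The forward process and Gaussian dropout never help a fully connected network. Shot noise helps every class in Theorem 4.1: for all small $t$, its Gaussian step lowers the optimal error on some distribution by at least a constant times $t$. Choi noise helps the networks of Theorem 4.2 exactly when their first layer has at least three neurons.

## 5 Necessary Conditions for the GDPI

### 5.1 A First-order Condition

Let $\mathcal L=\sum b_i\partial_i+\frac12\sum a_{ij}\partial_i\partial_j$. For smooth coefficients, define
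$$\langle\mathcal Lh,g\rangle=\Big[\sum_i\partial_{v_i}\!\int b_i(x)h(x+v)\,g(dx)+\tfrac12\sum_{i,j}\partial_{v_i}\partial_{v_j}\!\int a_{ij}(x)h(x+v)\,g(dx)\Big]_{v=0}$$
whenever the derivatives exist. For smooth $g$ this is the distributional pairing. Atoms of $g$ outside $\partial h$ contribute nothing.

For a smooth, compactly supported probability density $\rho$, put $b^\rho(x)=\int\rho(y-x)b(y)\,dy$. Define $a^\rho$ likewise, and let $\mathcal L^\rho$ be the corresponding operator.

**Lemma 5.1.** *Let $\mathcal H$ be translation-invariant and assume (4.1). Let $h\in\mathcal H$, and let $g$ be a compactly supported finite signed measure. Suppose that*

1. *for every $h'\in\mathcal H$, we have $\langle h'(\cdot+v),g\rangle\le\langle h,g\rangle$ for almost every $v$;*
2. *$\Phi(y,v)=\int\rho(y-x)h(x+v)\,g(dx)$ is $C^3$ on $\mathbb R^d\times\{|v|<\delta\}$ for some $\delta>0$.*

*Then $\langle\mathcal L^\rho h,g\rangle\le0$.*

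*Proof.* Let $\eta$ be a probability density supported near $0$. By assumption 1, no member of $\mathcal H$ scores more than $\langle h,g\rangle$ against a translate of $g*\eta$. Apply (2.1) to the translates by $z$ of $h$ and $g*\eta$, and integrate against $\rho(z)\,dz$. After a change of variables,
$$\iint\mathbb E\,\Phi\big(y-w,\,w+\Delta_t(y)\big)\,\eta(w)\,dw\,dy\le\langle h,g\rangle+\Gamma(\kappa_t)\|g\|.$$
The function $\Phi$ is bounded and vanishes for $y$ outside a compact set. Hence the event $|\Delta_t(y)|\ge\delta/2$ contributes $o(t)$, uniformly in $\eta$. On its complement, let $\eta$ concentrate at $0$ and expand $\Phi$ to second order in $v$. The left side becomes $\langle h,g\rangle+t\langle\mathcal L^\rho h,g\rangle+o(t)$. Now use (4.1). ∎

We will secure assumption 1 by *pinning* $h$ on a finite set $E$ disjoint from $\partial h$. This means adding to $g$ the measure $\|g\|\sum_{e\in E}(2h(e)-1)\delta_e$. After pinning, a classifier that disagrees with $h$ anywhere on $E$ cannot score more than $h$.

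### 5.2 Tame Classes

A class with finitely many parameters can move its boundary in only finitely many independent ways. We show that this imposes a linear relation on the characteristics at finitely many points, and that invariance turns the relation into a functional equation. We solve the equation by a Fourier support argument, as Cheng, Li, Lin and Shen [5] do for affine-invariant control systems.

**Lemma 5.2.** *Let $x_1,\dots,x_n$ be distinct points, $\nu_1,\dots,\nu_n$ nonzero vectors, and $\mu\in\mathbb R^n\setminus\{0\}$. Let $F$ be a smooth field of linear forms, or of quadratic forms, with polynomial growth. If*
$$\sum_i\mu_i\,F(y+cRx_i)[R\nu_i]=0\qquad\text{for all }y\in\mathbb R^d,\ c>0,\ R\in SO(d),$$
*then $F$ is polynomial.*

*Proof.* Say $\mu_1\ne0$. The operator $\partial_c-(Rx_i)\cdot\nabla_y$ kills the $i$th term. Applying these operators for $i=2,\dots,n$ gives
$$\prod_{i\ge2}\partial_{R(x_1-x_i)}\,F[R\nu_1]=0.$$
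Fix a frequency $\xi\ne0$. The rotations with $\xi\cdot R(x_1-x_i)\neq0$ for all $i\ge2$ form a nonempty open set. For each of them, the tempered distribution $\widehat F[R\nu_1]$ vanishes near $\xi$. The corresponding vectors $R\nu_1$ fill an open subset of a sphere, so finitely many of them determine any linear or quadratic form. Thus $\widehat F$ is supported at the origin. ∎

*Proof of Theorem 4.1.*

**Step 1: thresholds on parallel lines.** Let $m$ be the largest integer such that some $h\in\mathcal H$ alternates at $m+1$ collinear points outside $\partial h$. Nontriviality and tameness give $1\le m<\infty$. After a rotation, the line is parallel to the last axis. Exchanging the two labels if necessary, the value at the lowest point is $0$. Write $x=(z,s)\in\mathbb R^{d-1}\times\mathbb R$.

Call a classifier *regular over $z$* if, over some ball around $z$, its boundary is a finite disjoint union of graphs of $C^3$ functions. By cell decomposition, every member of $\mathcal H$ is regular over almost every $z$. A *jump* over such a $z$ is a value of $s$ at which the one-sided limits of $h(z,\cdot)$ differ. There are at most $m$ jumps.

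Let $\mathcal H$ have $N$ parameters, and fix $n>N(N+3)/2$. The alternation above persists on all nearby parallel lines. Since $d\ge2$, we can choose distinct $z_1,\dots,z_n$ so that the following definable family $\mathcal G$ is nonempty. It consists of the classifiers that are regular over every $z_i$ and have exactly $m$ jumps there, the lowest being from $0$ to $1$.

Let $T\subset\mathbb R^n$ be the set of vectors of lowest jumps of members of $\mathcal G$. It is definable, of dimension $q\le N$. In a cell decomposition of $T$, a cell of dimension $q$ contains a point $\tau$ outside the closures of all other cells. Near $\tau$, the set $T$ is therefore a $C^3$ manifold.

Fix $h\in\mathcal G$ with lowest jumps $\tau$. Near $x_i=(z_i,\tau_i)$, it equals $1$ above a $C^3$ graph $s=\zeta_i(z)$ and $0$ below it. Put $\nu_i=(-\nabla\zeta_i(z_i),1)$.

**Step 2: problems for which $h$ is optimal.** Consider pairs $(\lambda,\mu)\in\mathbb R^n\times\mathbb R^n$ such that
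$$\sum_i\Big[\lambda_i(s_i-\tau_i)+\tfrac12\mu_i(s_i-\tau_i)^2\Big]=o(|s-\tau|^2)\qquad(s\in T,\ s\to\tau). \tag{5.1}$$
In a chart of $T$, this amounts to at most $q+q(q+1)/2<n$ linear conditions. So there is a nonzero solution with $\lambda=0$, and another with $\mu=0$.

Fix any solution and $\varepsilon>0$. Put
$$\psi_i(s)=\lambda_i(s-\tau_i)+\tfrac12(\mu_i-\varepsilon)(s-\tau_i)^2 .$$
Choose compact intervals $I_i$ centered at $\tau_i$, so small that $\sum_i\psi_i(s_i)\le0$ on $T\cap\prod I_i$ and that $\{z_i\}\times I_i$ meets $\partial h$ only at $x_i$. Start with the measure
$$-\sum_i\delta_{z_i}\otimes\psi_i'(s)\mathbf 1_{I_i}(s)\,ds .$$
On each line, pin $h$ at the two endpoints of $I_i$ and at one point just above each further jump. Call the resulting measure $g$.

For $h'\in\mathcal H$, almost every translate is regular over all $z_i$ and has no pinned point on its boundary. Suppose such a translate agrees with $h$ at the pinned points. On each line it then has a jump in each of the $m$ gaps between these points. By maximality of $m$, it has no other jumps. So it lies in $\mathcal G$, with lowest jumps $s\in T\cap\prod I_i$, and its score minus that of $h$ is $\sum_i\psi_i(s_i)\le0$. This verifies assumption 1 of Lemma 5.1.

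For smooth $\chi$ and small $v=(v',v_d)$,
$$\int\chi(x)h(x+v)\,g(dx)=\int\chi h\,dg+\sum_i\int_{\tau_i}^{\zeta_i(z_i+v')-v_d}\chi(z_i,s)\,\psi_i'(s)\,ds .$$
This verifies assumption 2 and allows us to compute the pairing. Apply Lemma 5.1, let $\varepsilon\downarrow0$, and repeat with $-(\lambda,\mu)$. We obtain
$$\sum_i\lambda_i\big[J_i(a^\rho)-\nu_i\cdot b^\rho(x_i)\big]+\tfrac12\sum_i\mu_i\,\nu_i^\top a^\rho(x_i)\,\nu_i=0, \tag{5.2}$$
where $J_i(a^\rho)$ is a fixed linear function of $a^\rho(x_i)$ and $\nabla a^\rho(x_i)$.

**Step 3: invariance.** The data $x_i,\nu_i,\lambda,\mu,J_i$ do not depend on the corruption. Conjugating the corruption by a similarity preserves its gain. Transforming the mollifier as well, we see that (5.2) remains true with $b^\rho(x)$ and $a^\rho(x)$ replaced by
$$c^{-1}R^\top b^\rho(y+cRx)\qquad\text{and}\qquad c^{-2}R^\top a^\rho(y+cRx)R .$$

Take the solution with $\lambda=0$. Lemma 5.2 shows that $a^\rho$ is polynomial, and the growth bound makes it quadratic.

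Now take the solution with $\mu=0$ and differentiate three times in $y$. This removes the terms $J_i$. By Lemma 5.2, every third derivative of $b^\rho$ is polynomial. Hence so is $b^\rho$, and the growth bound makes it affine. Finally, let $\rho$ concentrate at $0$. ∎

### 5.3 ReLU Networks

Let $Q$ be the indicator of $\{u\in\mathbb R^r:\sum_i(u_i)_+>1\}$. The next proposition provides a classifier that has the shape $Q$ on an open set, and whose close competitors can only deform that shape affinely. The rest of the network's capacity is used up elsewhere.

**Proposition 5.3 (proof in Appendix A).** *Let $\mathcal H$ be as in Theorem 4.2, with $r=\min(k,d)\ge3$. There are $h\in\mathcal H$, an affine surjection $u\colon\mathbb R^d\to\mathbb R^r$ and an open set $\Omega\subset\mathbb R^d$ with the following properties.*

1. *On $\Omega$ we have $h=Q\circ u$, and $u(\Omega)$ contains the simplex $\{u\ge0,\ \sum u_i=1\}$.*
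2. *For every $\varepsilon>0$ there is a finite set $E$, disjoint from $\partial h$, such that every $h'\in\mathcal H$ agreeing with $h$ on $E$ equals $Q\circ(u+\xi)$ almost everywhere on $\Omega$, for some affine $\xi$ with coefficients smaller than $\varepsilon$.*

*Proof of $3\Rightarrow4$ in Theorem 4.2.* By Theorem 4.1, $b$ is affine and $a$ is quadratic. If $r=\min(k,d)\le2$, Calderón's theorem finishes the proof. So let $r\ge3$.

Every $k\times d$ matrix factors through an $r\times d$ matrix $W$ of rank $r$. It therefore suffices to show that $A=WaW^\top$ is SOS for each such $W$. The class is invariant under invertible affine maps. Hence, for any $x_0\in\mathbb R^d$ and $c>0$, we may assume in Proposition 5.3 that
$$u(x)=W(x-x_0)/c .$$
Complete $u$ to affine coordinates on $\mathbb R^d$, and write $\partial_i=\partial/\partial u_i$.

For $S\subseteq\{1,\dots,r\}$, put $y_S=\sum_{i\in S}u_i-1$. For nonempty $S$, the *facet* $F_S$ is the part of $\{y_S=0\}$ where $u_i>0$ for $i\in S$ and $u_i<0$ otherwise. Near $F_S$ we have $Q=\mathbf 1_{y_S>0}$. Every facet meets $\Omega$, because $u(\Omega)$ is a neighborhood of the simplex.

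**Step 1: the input noise is imitated by weight noise.** For $g\in C_c^\infty(\Omega)$, the function $\xi\mapsto\int Q(u+\xi)\,g\,dx$ is smooth near $\xi=0$, by an affine change of variables. Its first two derivatives at $0$ are
$$G_g[\xi]=\Big\langle\sum_i\xi_i\partial_iQ,\,g\Big\rangle,\qquad H_g[\xi]=\Big\langle\sum_{i,j}\xi_i\xi_j\partial_i\partial_jQ,\,g\Big\rangle .$$
Suppose that $G_g=0$ and that $H_g$ is negative definite. Then $\xi=0$ is a local maximum. By Proposition 5.3, pinning makes $h$ optimal in all of $\mathcal H$. Apply Lemma 5.1 and let $\rho$ concentrate at $0$. Since the coefficients are polynomial, this gives $\langle\mathcal Lh,g\rangle\le0$.

Such a test function exists. Take $g_0=\sum_{S\neq\emptyset}\chi_Sy_S$, where $\chi_S\ge0$ is a small bump around a point of $F_S\cap\Omega$. Then $G_{g_0}=0$, and, with $\delta$ the Dirac distribution,
$$H_{g_0}[\xi]=-\sum_S\Big\langle\delta(y_S),\ \chi_S\Big(\sum_{i\in S}\xi_i\Big)^2\Big\rangle .$$
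If this vanishes, the singletons give $\xi_i=c_i(u_i-1)$. The pair $\{i,j\}$, evaluated at $(u_i,u_j)=(0,1)$, then gives $c_i=0$. So $H_{g_0}$ is negative definite.

Adding small multiples of $g_0$, we find that $\langle\mathcal Lh,g\rangle\le0$ whenever $G_g=0$ and $H_g$ is negative semidefinite. On $\{g:G_g=0\}$, the number $\langle\mathcal Lh,g\rangle$ is therefore a positive linear functional of $H_g$. Its domain is a space of quadratic forms containing a definite form. By the Krein–Riesz extension theorem, it extends to a positive functional on all quadratic forms, which can be written as $H\mapsto\frac12\sum_lH[\xi^l]$.

The difference $\langle\mathcal Lh,g\rangle-\frac12\sum_lH_g[\xi^l]$ vanishes when $G_g=0$, so it equals $G_g[\xi^0]$ for some affine $\xi^0$. We conclude that
$$\sum_{i,j}D_{ij}\,\partial_i\partial_jQ+\sum_im_i\,\partial_iQ=0\quad\text{on }\Omega,\qquad D=c^{-2}A-\sum_l\xi^l(\xi^l)^\top, \tag{5.3}$$
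where $m=2(Wb/c-\xi^0)$ is affine and $D$ is quadratic.

**Step 2: the facets.** Put $D_S=\sum_{i,j\in S}D_{ij}$ and $m_S=\sum_{i\in S}m_i$. Near $F_S$, equation (5.3) reads
$$D_S\,\delta'(y_S)+m_S\,\delta(y_S)=0 .$$
Recall that $y\delta'(y)=-\delta(y)$. Multiplying by $y_S$ shows that $y_S$ divides $D_S$. Substituting back gives
$$D_S=y_Sm_S+e_S\,y_S^2 \tag{5.4}$$
for a constant $e_S$.

The expression $D_S-y_Sm_S$ has degree at most two in the indicator vector of $S$, and vanishes for $S=\emptyset$. Its third differences vanish. So for every triple $I$,
$$\sum_{\emptyset\ne S\subseteq I}(-1)^{|S|}e_S\,y_S^2=0 .$$
The coefficients of $u_iu_j$ and of $u_i^2$ show that these seven constants $e_S$ are equal. The constant coefficient then shows that they are zero. Thus (5.4), for singletons and pairs, gives
$$D_{ii}=(u_i-1)m_i,\qquad 2D_{ij}=u_im_j+u_jm_i\quad(i\ne j).$$

**Step 3: the ridges.** Take a point of $\Omega$ with $u_i=0$, $u_j=1$ and all other $u_l<0$. Near it,
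$$1-Q=\mathbf 1_{y\le0}\,\mathbf 1_{y'\le0},\qquad y=y_{\{j\}},\quad y'=y_{\{i,j\}} .$$
In (5.3), the terms in which all derivatives fall on the same factor cancel by (5.4). What remains is $(D_{jj}+D_{ij})\,\delta(y)\delta(y')=0$.

Hence $m_i$ vanishes on the flat $\{u_i=0,\ u_j=1\}$. Since $r\ge3$, there are two choices of $j$, and the two flats span $\{u_i=0\}$. So $m_i=\mu_iu_i$ for constants $\mu_i$.

**Step 4: removing the remainder.** Put $v=W(x-x_0)=cu$ and $\omega_i=c\mu_i$. By (5.3), the field $A-c^2D$ is SOS. It equals
$$A+\operatorname{diag}(\omega_iv_i)-\frac1{2c}\big((\omega_i+\omega_j)v_iv_j\big)_{i,j}.$$
Its diagonal entries $A_{ii}+\omega_iv_i(1-v_i/c)$ are nonnegative. Evaluating them at fixed points with $v_i=\pm1$ shows that $\omega$ stays bounded as $c\to\infty$. By closedness, for every $x_0$ there is an $\omega$ such that
$$A+\operatorname{diag}(\omega_iv_i)\ \text{ is SOS.} \tag{5.5}$$

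Suppose that $A$ is not SOS. Then some linear functional $\Lambda$ on symmetric quadratic fields is nonnegative on SOS fields and has $\Lambda(A)<0$. Let $E_i$ be the constant matrix with a single $1$ in position $(i,i)$. Adding a small positive multiple of $B\mapsto\operatorname{tr}B(0)$ to $\Lambda$, we may assume that every $\Lambda(E_i)>0$.

Since $W$ is surjective, we can choose $x_0$ with
$$(Wx_0)_i=\Lambda\big((Wx)_iE_i\big)/\Lambda(E_i)\qquad(1\le i\le r).$$
Then $\Lambda(v_iE_i)=0$ for every $i$. Applying $\Lambda$ to (5.5) gives $\Lambda(A)\ge0$, a contradiction. ∎

## 6 Conclusions and Explanations

The table summarizes the results for Gaussian steps and diffusions under the zero-one loss. In every row, the drift must also be affine.

| Model class | Condition on $a$ | Status |
|---|---|---|
| Tame, similarity-invariant, nontrivial | quadratic | necessary |
| First layer of width $k$ | $k$-SOS | sufficient |
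| Linear classifiers | quadratic | necessary and sufficient |
| ReLU networks of Theorem 4.2 | $k$-SOS | necessary and sufficient |

*One loss decides the question for all losses.* For these networks, noise that never improves the classification error never improves any bounded loss. Otherwise its gain is at least a constant times $t$ for all small $t$. When $k\ge d$, deciding between the two cases for given polynomial characteristics is a single semidefinite feasibility problem.

*Wider networks can profit from more kinds of noise.* Every corruption is harmless for the unconstrained class, so one might expect the harmless set to grow with the network. Instead it shrinks strictly as the first layer grows from $2$ to $d$ neurons, and then stays fixed. No finite width or depth restores the classical inequality.

*What remains open.* We classify families of corruptions that contain arbitrarily small steps. A single large corruption, or noise with jumps, is not classified. For other activations, and for ReLU networks with a later hidden layer of width at most two, Theorem 4.1 and Proposition 3.1 leave a gap when $\min(k,d)\ge3$.

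## Appendix A. Proof of Proposition 5.3

Recovering weights from the places where a network bends is a known method [13, 8], and it has been applied to decision boundaries in [3]. We prove the version needed here.

### A.1 Witnesses

Write $z_n$ for the pre-activation of neuron $n$, and $f$ for the output. By positive homogeneity, we can normalize the incoming weights and bias of every neuron, including the output, to a unit vector. A zero vector is replaced by the constant $-1$. Thus $\mathcal H=\{h_\theta:\theta\in\mathbb S\}$, where $\mathbb S$ is a connected product of spheres. Let $q=\dim\mathbb S$.

A *witness* for a hidden neuron $n$ is a point $x$ such that:

- $f(x)=z_n(x)=0$, and no other hidden pre-activation vanishes at $x$;
- every later hidden layer has an active neuron at $x$;
- in the local expression $f=\alpha+\beta\,(z_n)_+$, with $\alpha$ affine and $\beta$ constant, the gradients of $\alpha$ and $z_n$ are independent.

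A witness for the output neuron is a point where $f=0$, $\nabla f\ne0$ and no hidden pre-activation vanishes.

Call $\theta$ *witnessed* if, for every neuron, each affine function of its inputs that vanishes at all its witnesses is a multiple of its own. This is a rank condition, so finitely many witnesses suffice. It persists under small perturbations of $\theta$, with nearby witnesses.

**Lemma A.1.** *Arbitrarily close to a witnessed parameter there is a parameter $\theta_0$ with the following property. For each neighborhood $U$ of $\theta_0$ there is a finite set $E$, disjoint from $\partial h_{\theta_0}$, such that every $h'\in\mathcal H$ agreeing with $h_{\theta_0}$ on $E$ equals $h_\theta$ almost everywhere for some $\theta\in U$.*

*Proof.* Fix a sufficient finite set of witnesses. At a witness of a hidden neuron, $\beta$ is the sum, over active paths to the output, of products of weights. Such a path exists, so this polynomial is not identically zero on $\mathbb S$. After a small perturbation, all these coefficients are nonzero.

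The boundary near each hidden witness now consists of pieces of two distinct hyperplanes, meeting in $\{\alpha=z_n=0\}$. Near an output witness it is a single such piece. Through each piece, draw $d$ short transversal segments at affinely independent points. For $\theta$ in a small semialgebraic neighborhood $U_1$, the boundary of $h_\theta$ crosses each segment once. Let $\tau(\theta)$ be the vector of crossing positions.

These positions determine the hyperplanes and their intersections. Projecting the old witnesses onto them gives a sufficient set of witnesses for $\theta$. Layer by layer, these determine each neuron's unit vector up to sign, and the sign is fixed within $U_1$. So $\tau$ is injective on $U_1$, and its image has dimension $q$. Keep only $q$ segments, chosen so that $\tau(U_1)\subset\mathbb R^q$ has interior.

Let $Z$ be the set of pairs $(\tau,\theta)$, with $\theta$ anywhere in $\mathbb S$, such that for each $j$ the position $\tau_j$ is a relative boundary point of $h_\theta$ on the $j$th segment. Each $\theta$ has finitely many such $\tau$, so $\dim Z\le q$. By cell decomposition, there is an open box $B\subset\tau(U_1)$ over which $Z$ is a finite union of graphs of continuous semialgebraic maps $\theta^0,\dots,\theta^M$, with $\theta^0(B)\subset U_1$.

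For each $j\ge1$ in turn, consider the set
$$\{(\tau,x)\in B\times\mathbb R^d:h_{\theta^j(\tau)}(x)\ne h_{\theta^0(\tau)}(x)\}.$$
If it has interior, shrink $B$ so that the two classifiers take opposite constant values on a fixed ball for all $\tau\in B$, and put the center of that ball in $E$. Otherwise its dimension is less than $q+d$, and we shrink $B$ so that the two classifiers agree almost everywhere for every $\tau\in B$.

Choose $\tau_0$ in the final box, and put $\theta_0=\theta^0(\tau_0)$. Given $U$, choose a closed box $B'\subset B$ centered at $\tau_0$ with $\theta^0(B')\subset U$. Add to $E$ the two corresponding endpoints on each segment.

If $h_\theta$ agrees with $h_{\theta_0}$ on $E$, it changes label between each pair of endpoints. Hence $\theta=\theta^j(\tau)$ for some $\tau\in B'$ and some $j$. The ball centers exclude the indices $j$ of the first kind. So $h_\theta=h_{\theta^0(\tau)}$ almost everywhere. ∎

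### A.2 A Witnessed Network

Put $u=(x_1,\dots,x_r)$ and $\Omega=(-2,2)^d$. We construct a witnessed network with the following properties:

- its first $r$ first-layer pre-activations are $u_1,\dots,u_r$;
- no other hidden pre-activation vanishes on $\overline\Omega$, and the other first-layer neurons are inactive there;
- on $\overline\Omega$, the output is a positive multiple of $\sum_i(u_i)_+-1$.

This will prove Proposition 5.3. Indeed, after normalization, all nearby parameters $\theta$ give $f=c_0+\sum_{i\le r}c_i(z_{1,i})_+$ on $\Omega$, with $c_0<0<c_i$. So $h_\theta=Q\circ u^\theta$ on $\Omega$, where the affine map $u^\theta$ depends continuously on $\theta$. Lemma A.1 then gives the claim, with $u^{\theta_0}$ in place of $u$.

The first $r$ neurons of layer 1 and the first three neurons of each later hidden layer are called *main*. The others are *spare* and get outgoing weights zero. The main neuron $u_i$ has witnesses in $\Omega$ at the points with $u_i=0$, $u_j=1$ and all other $u_l<0$. For two choices of $j$, these span $\{u_i=0\}$. It remains to provide witnesses for the other neurons.

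**One hidden layer.** Let $f=\sum_i(u_i)_+-1$. Give the spare neurons the pre-activations $-u_1-u_2-5-\varepsilon_n$, with distinct $\varepsilon_n\in(0,1)$. Their zero sets cross the facets $F_{\{1\}}$ and $F_{\{2\}}$ transversally, so their witnesses span those zero sets.

Suppose an affine function of the activations vanishes on all facets. The spare activations bend at distinct places on $F_{\{1\}}$, so their coefficients vanish. The facets $F_{\{i\}}$ then show that the function is a multiple of $f$.

**Several hidden layers.** The second layer will read a vector $p\in\mathbb R^3$ that depends affinely on $(u_1)_+,\dots,(u_r)_+$. We specify this dependence last. Given $T_2>\dots>T_L=0$, define the main neurons and the output by
$$z_{2,i}=p_i+T_2,\qquad z_{l+1,i}=(z_{l,i})_+-T_l+T_{l+1},\qquad f=1-\sum_{i=1}^3(z_{L,i})_+ .$$
Then $(z_{l,i})_+=(p_i+T_l)_+$, the pre-activation $z_{l,i}$ vanishes exactly when $p_i=-T_l$, and $f=1-\sum_i(p_i)_+$.

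Put $O_0=O_1=\mathbb R^3$ and $O_l=\{p:p_i>-T_l\text{ for all }i\}$ for $l\ge2$. Let
$$\zeta_l(p)=-p_1-p_2+l\,p_3-C_l .$$
A spare neuron $n$ in layer $l\ge2$ reads only the preceding main neurons, with weights chosen so that $z_n=\zeta_l(p)-\varepsilon_n$ on $O_{l-1}$. A spare neuron in layer 1 is the affine function of $x$ that equals $\zeta_1(p)-\varepsilon_n$ where all $u_i>0$. The numbers $\varepsilon_n\in(0,1)$ are distinct.

To each neuron other than the main neurons of layer 1, we attach two non-collinear rays in $\{f=0\}$:

- to the main neuron $(l,i)$, the rays $\{p_i=-T_l,\ p_j=1,\ p_m\le-1\}$, where $\{i,j,m\}=\{1,2,3\}$;
- to a spare neuron $n$ in layer $l$, the rays $\{\zeta_l=\varepsilon_n,\ p_j=1,\ p_3\le-1\}$, where $j=1,2$.

For every neuron in layer $l+1$, the function $\zeta_l$ tends to $+\infty$ along at least one of its rays. For a main neuron, choose $m\in\{1,2\}$. For a spare neuron, use $\zeta_l=\zeta_{l+1}-p_3+C_{l+1}-C_l$.

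Choose $C_L>L$. Then proceed downward through $l=L-1,\dots,1$:

1. Choose $C_l>l$ so large that $\zeta_l<0$ at the starting points of the rays of layer $l+1$.
2. Truncate these rays to segments, long enough that each neuron of layer $l+1$ has a segment on which $\zeta_l$ passes through all of $[0,1]$.
3. If $l\ge2$, choose $T_l>T_{l+1}$ so large that these segments lie in $O_l$.

All these choices can be made uniformly in the $\varepsilon_n$. Truncate the rays of layer 1 arbitrarily.

For the output neuron, take compact polygons in $O_{L-1}$, one in each face $\{p_j=1,\ p_i<0\text{ for }i\neq j\}$. Choose the first so that $\zeta_L$ takes all values in $[0,1]$ on it, taking $T_{L-1}$ large enough for this in step 3. Finally, choose the $\varepsilon_n$ generically. Then no hidden pre-activation vanishes on a subsegment belonging to another neuron, or on an open part of a polygon.

The segments and polygons form a compact set $K\subset\{\sum p_i<1\}$. Let $p^\circ=(\frac13,\frac13,\frac13)$. Since $r\ge3$, there are vectors $v_1,\dots,v_r\in\mathbb R^3$, each with coordinate sum $-1$, whose cone contains $K-p^\circ$ in its interior. For small $\delta>0$, define
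$$p=(1+\delta)p^\circ+\delta\sum_{i=1}^r(u_i)_+v_i .$$
On $\overline\Omega$ we have $p=p^\circ+O(\delta)$. So all later main neurons are active there, all spare neurons are inactive, and $f=\delta(\sum_i(u_i)_+-1)$, as required.

On the region $\{u_i>0\text{ for all }i\}$, the map $x\mapsto p$ is affine of rank three and its image contains $K$. In this region, the preimages of all but finitely many points of a neuron's segments are witnesses for it. Indeed, $p_j=1$ keeps the $j$th main neuron of each later layer active, and $\alpha=1-p_j$ has gradient independent of $\nabla z_n$.

Suppose an affine function of this neuron's inputs vanishes at these witnesses. The spare activations of the preceding layer bend at distinct points of one of its segments, so their coefficients vanish. What remains is an affine function of $x$, $u$ or $p$, according as the neuron lies in layer 1, layer 2 or a later layer. It vanishes on open pieces of two distinct codimension-two flats in the neuron's hyperplane. Hence it is a multiple of $z_n$.

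For the output neuron, the first polygon eliminates the spare coefficients in the same way. The three polygons then force the function to be a multiple of $1-\sum_i(p_i)_+$. So the network is witnessed. ∎

## Appendix B. Proof of Proposition 3.3

Put $n=k+1\ge3$, and consider the biquadratic form on $\mathbb R^n\times\mathbb R^n$
$$F(w,x)=\sum_{i<j}\big[(w_ix_i-w_jx_j)^2+(w_ix_j-2w_jx_i)^2\big].$$
Let $t_{ij}$ equal $2$, $1$ or $\frac12$ according as $i<j$, $i=j$ or $i>j$. Call a linear functional $\Lambda$ on biquadratic forms *positive* if it is nonnegative on squares of bilinear forms. Associate with it the matrix $M_\Lambda=\big(\Lambda(w_iw_j|x|^2)\big)_{i,j}$.

**Claim.** *If $\Lambda$ is positive and $\Lambda(F)=0$, then $M_\Lambda$ is zero or nonsingular.*

By Cauchy–Schwarz, inside $\Lambda$ we may replace a factor $w_ix_i$ by $w_jx_j$, and a factor $w_ix_j$ by $t_{ij}w_jx_i$.

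For distinct $i,j,l$, three replacements of the second kind turn $w_iw_jx_l$ into $t_{ij}t_{jl}t_{li}\,w_iw_jx_l$. The factor is $2$ or $\frac12$. Hence $\Lambda(w_iw_jx_lx_m)=0$ for every $m$. Applying this with the indices permuted, we also get
$$\Lambda(w_iw_jx_i^2)=\Lambda(w_lw_jx_ix_l)=0 .$$
So $M_\Lambda$ is diagonal. The numbers $\Lambda(w_ix_iw_jx_j)$ all have the same value $e$, and $\Lambda(w_i^2x_j^2)=t_{ij}e$. The diagonal entries of $M_\Lambda$ are therefore $e\sum_jt_{ij}$, which proves the claim.

The positive functionals for which $M_\Lambda$ is singular and has trace one form a nonempty compact set, again by Cauchy–Schwarz. By the claim, $\Lambda(F)$ has a positive minimum $\varepsilon$ on this set. Define $a$ by
$$w^\top a(x)w=F(w,x)-\varepsilon|w|^2|x|^2 .$$

Let $W$ be a $k\times n$ matrix. Substituting $w=W^\top w'$ turns any positive functional on forms in $(w',x)$ into a positive $\Lambda$ with $\operatorname{rank}M_\Lambda\le k<n$. If $\operatorname{tr}M_\Lambda=0$, then $\Lambda=0$. Otherwise $\Lambda(w^\top aw)\ge0$, by the choice of $\varepsilon$. Since the SOS cone is closed, duality shows that $WaW^\top$ is SOS. Thus $a$ is $k$-SOS, and in particular positive semidefinite.

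Now define $\Lambda_0(w_i^2x_j^2)=t_{ij}$ and $\Lambda_0(w_iw_jx_ix_j)=1$, and let $\Lambda_0$ vanish on all other monomials. For a bilinear form $P=\sum P_{ij}w_ix_j$,
$$\Lambda_0(P^2)=\Big(\sum_iP_{ii}\Big)^2+\tfrac12\sum_{i<j}(2P_{ij}+P_{ji})^2 .$$
So $\Lambda_0$ is positive and $\Lambda_0(F)=0$. Consequently $\Lambda_0(w^\top aw)<0$, and $w^\top aw$ is not a sum of squares of bilinear forms. Since $a(0)=0$, any SOS representation of $a$ would use only linear vector fields. Hence $a$ is not SOS.

For $d>n$, extend $a$ by zero rows and columns, and let it depend only on the first $n$ coordinates. The resulting field is $k$-SOS but not $(k+1)$-SOS. ∎
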